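# Exact Network-Independent Triggering Thresholds for the Action Estimator of Nash Equilibrium Seeking with Missed Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sampled-data event-triggered leader-follower estimator used in distributed Nash equilibrium (NE) seeking, on undirected graphs that switch at sampling instants. On such graphs a player can miss a broadcast and later use an outdated value. Let $\theta\ge0$ be the relative triggering threshold and $\gamma>0$ the step size, both normalized by a degree bound. We determine exactly which pairs keep the estimates of fixed actions bounded on every network obeying that bound. (1) For the usual quadratic triggering test, with a block-diagonal weight and no outdated values, the condition is $2\theta+\gamma\le1$. (2) If an outdated value may be used for even one sampling period, no $\theta>0$ has this property. (3) For a coordinatewise test the condition is $\theta+\gamma\le1$, however many broadcasts are missed. Under strict inequality in (1) or (3), uniform joint connectivity and bounded information age, second-order players with a small gradient gain converge exponentially to the NE of a strongly monotone Lipschitz game.

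## I. Introduction

In distributed NE seeking, each player needs the actions of players it cannot observe. A standard solution estimates them by leader-follower consensus [2], and this approach extends to switching networks [3]. Chen, Qin and Dang [1] combined it with semi-Markov switching and a sampled-data event trigger. A player broadcasts its vector of estimates when a quadratic form of its holding error exceeds a fixed multiple of the same form of its consensus residual.

Algorithm 2 of [1] delivers a broadcast only to the neighbors in the current topology. Its estimator and its analysis, however, use the latest broadcast of every current neighbor. These two descriptions agree only if a new neighbor is brought up to date immediately. This raises the question answered here: *how much of the admissible triggering threshold survives when players use the messages they have actually received?*

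Relative thresholds have been studied extensively for consensus, as surveyed in [4]. Garcia et al. [5] used a residual built from broadcast states, and their condition corresponds at best to $\theta<1/2$. Meng and Chen [6] checked a related test periodically, with a residual built from the neighbors' current samples. Matrix inequality conditions appear in [7] and, for semi-Markov switching, in [8]. Other triggers for switching graphs are treated in [9], [10], and time-dependent thresholds in [11]. Dropouts or delays are handled in [12], [13] through the stability margins of a given interconnection. All of these conditions are sufficient. To our knowledge, the exact network-independent region of the test in [1] has not been determined, with or without missed broadcasts.

The contributions are the following.

- Without outdated values, the standard energy bound $2\theta+\gamma\le1$ is shown to be necessary. No choice of the weight matrix enlarges it.
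- With outdated values, the admissible threshold drops to zero. For every $\theta,\gamma>0$ there is a periodic sequence of connected undirected graphs on which some estimates diverge, although each outdated value is used for only one sampling period. If outdated values may be kept long enough, ten players suffice.
- Testing each coordinate separately restores a maximum principle, exactly when $\theta+\gamma\le1$. This test tolerates missed broadcasts and allows twice the threshold $\theta$ that the quadratic test allows with perfect information.

The quadratic test fails because a large residual in one direction can hide an overshoot in another. Several tools below are known: the energy argument of Theorem 3.1 follows [5], [9], separate tests for separate coordinates appear in [14], and the propagation argument in Appendix II follows [15], [16]. The new elements are the three exact regions, the divergent networks, and the maximum principle for this trigger.

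Section II states the problem and the classification. Sections III and IV treat the cases without and with missed broadcasts. Section V gives an example and a comparison, and Section VI concludes.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, and $|a|_\Phi=(a^{\rm T}\Phi a)^{1/2}$ for $\Phi\succ0$. The imaginary unit is $\mathrm i$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the initial data or on the particular graph sequence.

### B. Graph Theory

There are $N\ge2$ players and a sampling period $h>0$. On $[qh,(q+1)h)$, $q\in\mathbb Z_+$, the graph has symmetric weights $a_{im}(q)\ge0$, with $a_{ii}(q)=0$, and Laplacian $L(q)$.

**Assumption 2.1.** $\sum_m a_{im}(q)+a_{ij}(q)\le d$ for all $i,j,q$.

**Assumption 2.2.** Every nonzero weight is at least $a_0>0$, and the union of any $T$ consecutive graphs is connected.

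Assumption 2.1 is in force throughout. Assumption 2.2 is needed only for convergence.

### C. Problem Description

Player $i$ has action $x_i\in\mathbb R^n$ and cost $f_i(x)$. Let $F=\operatorname{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$.

**Assumption 2.3.** Each $f_i$ is continuously differentiable and convex in $x_i$, and $F$ is Lipschitz and $\mu$-strongly monotone.

The game then has a unique NE $x^*$, and $F(x^*)=0$. We consider the dynamics of [1] after the disturbances have been compensated:
$$\dot x_i=v_i,\qquad \dot v_i=-k_1\nabla_if_i(y^i)-v_i. \tag{1}$$
Here $y^i\in\mathbb R^{Nn}$ is player $i$'s estimate of $x$. As in [2] and in the stacked model of [1], all $N$ blocks of $y^i$ are estimator states.

Player $i$ also stores its last broadcast $\hat y^i$, called its *held value*, and the last value $\hat y^{m|i}$ received from player $m$, called a *copy*. On $[qh,(q+1)h)$ the estimator is $\varepsilon\dot y^i=-k_4z^i(q)$, where
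$$z^i_j(q)=\sum_m a_{im}(q)\big(\hat y^i_j-\hat y^{m|i}_j\big)+a_{ij}(q)\big(\hat y^i_j-x_j(qh)\big). \tag{2}$$
With $e^i=\hat y^i-y^i$, the test of [1] is $|e^i|_\Phi^2\le\zeta|z^i|_\Phi^2$. Put
$$\theta=d\sqrt\zeta,\qquad \gamma=k_4hd/\varepsilon .$$
After dividing the weights by $d$, we may assume $d=1$. At the sampling instants we then have $y^i(q+1)=y^i(q)-\gamma z^i(q)$. The quadratic and the coordinatewise tests are
$$|e^i|_\Phi\le\theta|z^i|_\Phi, \tag{Q}$$
$$|(e^i)_\ell|\le\theta|(z^i)_\ell|\quad\text{for every coordinate }\ell=1,\dots,Nn. \tag{C}$$
A parameter $D\in\mathbb Z_+\cup\{\infty\}$ limits how long an outdated copy may be used.

> **Algorithm 1: NE seeking with received messages**
>
> **Initialization:** $\hat y^i=y^i(0)$, and all copies are correct.
>
> **At each instant $q$:**
> 1. *Refresh.* If $a_{im}(q)>0$ and $\hat y^{m|i}$ was first superseded by a broadcast at an instant $s<q-D$, player $m$ resends $\hat y^m$ to player $i$.
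> 2. *Trigger.* Every player whose test fails sets $\hat y^i=y^i(q)$ and sends this vector to its current neighbors. Repeat until all tests hold.
> 3. *Evolve.* Apply (1) and (2) until the next instant.

**Remark 2.1.** For $D=0$, every copy in use is current, as in the analysis of [1]. For $D=\infty$, nothing is resent, as in the broadcast step of its Algorithm 2. Step 2 terminates because a player that has broadcast has $e^i=0$. The repetition ensures that the test holds for the residual actually applied, which the analysis of [1] also uses. None of the counterexamples below needs a second round.

**Definition 2.1.** Fix $n$, $D$ and a test, with a matrix $\Phi\succ0$ for each $N$ in the case of (Q). The pair $(\theta,\gamma)$ is *safe* if, with $x$ held constant, the estimates stay bounded for every $N$, every graph sequence satisfying Assumption 2.1, and all initial estimates.

Holding $x$ constant gives the boundary-layer system of [1]. The main result is the following.

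**Theorem 2.1.** Let $n\ge1$, $\theta\ge0$ and $\gamma>0$.

1. For test (Q) with $D=0$ and $\Phi$ block diagonal with $n\times n$ blocks, $(\theta,\gamma)$ is safe if and only if $2\theta+\gamma\le1$.
2. For test (Q) with $1\le D\le\infty$ and any $\Phi$, it is safe if and only if $\theta=0$ and $\gamma\le1$.
3. For test (C) with any $D$, it is safe if and only if $\theta+\gamma\le1$.

The proof is completed at the end of Section IV.

### D. From Action Estimation to NE Seeking

Let $\delta(q)=y(q)-\mathbf 1_N\otimes x(qh)$ and $\chi(q)=|x((q+1)h)-x(qh)|$. The estimator *tracks* if there are $C$ and $\varrho\in(0,1)$ such that, for every action trajectory,
$$|\delta(q)|+|z(q)|\le C\varrho^q|\delta(0)|+C\sum_{s<q}\varrho^{q-s}\chi(s). \tag{3}$$

**Lemma 2.1.** Under Assumption 2.3 and (3), there is $k^*>0$ such that, for $0<k_1<k^*$, the vector $(x-x^*,\,v,\,y-\mathbf 1_N\otimes x)$ has norm at most $Ce^{-k_1\mu t/2}$ times its initial norm.

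*Proof.* Put $\eta=x+v-x^*$ and $\tilde y=y-\mathbf 1_N\otimes x$, and let $l$ be a Lipschitz constant of $F$. Then
$$\dot\eta=-k_1F(x^*+\eta)+k_1r,\qquad \dot v=-v+\dot\eta,\qquad |r|\le l(|v|+|\tilde y|).$$
Let $\sigma=k_1\mu/2$, with $k_1$ so small that $\sigma\le1/2$ and $\varrho e^{\sigma h}\le\sqrt\varrho$. For finite $t_1$, write $\|f\|=\sup_{t\le t_1}e^{\sigma t}|f(t)|$. Strong monotonicity and variation of constants give
$$\|\eta\|\le|\eta(0)|+\tfrac{2l}{\mu}(\|v\|+\|\tilde y\|),\qquad \|v\|\le|v(0)|+2k_1l(\|\eta\|+\|v\|+\|\tilde y\|).$$
For $t\in[qh,(q+1)h)$ we have $|\tilde y(t)|\le|\delta(q)|+\gamma|z(q)|+\sqrt N\int_{qh}^t|v|$. Hence (3) gives $\|\tilde y\|\le C(|\delta(0)|+\|v\|)$, with $C$ independent of $k_1$ and $t_1$. Substituting the bounds on $\|\eta\|$ and $\|\tilde y\|$ leaves a term $Ck_1\|v\|$ on the right, which is absorbed for small $k_1$. Now let $t_1\to\infty$. ∎

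### E. Ring Networks

A *destabilizing network* is a periodic sequence of connected graphs satisfying Assumption 2.1 on which, with $x\equiv0$, the norm of some nonzero solution is multiplied by a fixed $\rho>1$ in every period.

We build such networks from a system of two complex variables $y,y'$, with held values $P,P'$. The copy of $P$ is $S$, and the copy of $P'$ is $S'$. Fix $\kappa\in\{1,\frac12\}$. A *control* is a pair $(\lambda,p)\in\mathbb R\times\mathbb C$ with $|p|<\lambda<1$. It produces the step
$$y\leftarrow y+\gamma u,\quad y'\leftarrow y'+\gamma u',\qquad u=pS'-\lambda P,\quad u'=\kappa(\bar pS-\lambda P'). \tag{4}$$
The tests are $|y-P|\le\theta|u|$ and $|y'-P'|\le\theta|u'|$. A control with $p=0$ may be declared *cut*. Broadcasts and refreshes follow Algorithm 1, the two variables being neighbors unless the control is cut.

A finite list of controls, whose first control $(\lambda_0,p_0)$ is not cut, is an *expanding cycle* if the following holds. Started with all six variables equal to $1$, the list ends with
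$$y=\omega w,\qquad y'=w,\qquad |w|>1,$$
where $\omega$ is a root of unity, and both tests then fail under the control $(\lambda_0,\omega p_0)$.

**Lemma 2.2.** An expanding cycle yields one network that is destabilizing for test (Q) with every $\Phi\succ0$. If all controls are real and $\omega=1$, it is also destabilizing for test (C).

*Proof.* Multiply the unprimed variables by $\omega w$, the primed variables by $w$, and $p$ by $\omega$. This multiplies $u$ by $\omega w$ and $u'$ by $w$, and it preserves the tests. Therefore, if the list is repeated with every $p$ multiplied by a further $\omega$ each time, both $|y|$ and $|y'|$ grow by the factor $|w|$ per repetition. This control sequence is periodic. It remains to realize it by graphs.

Choose $M\ge3$ such that $|p|<\lambda\cos(\pi/M)$ for all its controls, and let $\nu,\nu'$ range over the $M$-th roots of unity. Every control that is not cut can be written as
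$$p=\sum_\nu\alpha_\nu\nu,\qquad \alpha_\nu>0,\qquad b:=\lambda-\sum_\nu\alpha_\nu>0 .$$
For a cut control, take $\alpha_\nu=0$ and $b=\lambda$.

At each $\nu$, place $J$ players of a first class and $J/\kappa$ players of a second class. Add $N_0\ge2$ *hubs*, including players 1 and 2. The weights are:

- $\kappa\alpha_{\nu'}/J$ between a first-class player at $\nu$ and a second-class player at $\nu\nu'$;
- $b/(N_0+1)$ between a hub and a first-class player;
- $\kappa b/(N_0+1)$ between a hub and a second-class player.

Every such graph is connected. Non-hubs have degree at most $\lambda<1$, hubs have degree at most $2MJ/N_0$, and no weight exceeds $\max\{1/J,1/N_0\}$. Assumption 2.1 therefore holds once $J$, and then $N_0$, is large.

Let $E\subset\mathbb R^{Nn}$ be spanned by the first coordinate vector of block 1 and that of block 2. Identify $(E,|\cdot|_\Phi)$ with $\mathbb C$ by a real-linear isometry. Give the two classes at $\nu$ the estimates $\nu y$ and $\nu y'$, and give the hubs the estimate $0$.

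A non-hub has equal weights to players 1 and 2, so the last term of (2) acts on $E$ like one additional hub. Substitution in (2) gives the residuals $-\nu u$ and $-\nu u'$. Hubs hear every broadcast, and their residuals vanish because $\sum\nu=0$. The network thus follows (4) exactly. Only the initial estimates depend on $\Phi$.

In the real case, $e^i$ and $z^i$ are real multiples of one vector, so (C) and (Q) agree. ∎

## III. Distributed NE Seeking without Missed Broadcasts

**Theorem 3.1.** Consider test (Q) with $D=0$ and block-diagonal $\Phi$. If $2\theta+\gamma\le1$, then $(\theta,\gamma)$ is safe. If $2\theta+\gamma<1$ and Assumptions 2.2 and 2.3 hold, then the estimator tracks, and Algorithm 1 converges exponentially to the NE for all sufficiently small $k_1>0$.

*Proof.* Use the inner product defined by $I_N\otimes\Phi$. We have $z=H(q)(\delta+e)$, where $H(q)$ acts on the estimates of $x_j$ as $(L(q)+\operatorname{diag}_i\{a_{ij}(q)\})\otimes I_n$. This operator is self-adjoint, and its spectrum lies in $[0,2]$ by Gershgorin's theorem. Hence $\langle\delta+e,z\rangle\ge|z|^2/2$. Since $|e|\le\theta|z|$,
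$$\langle\delta,z\rangle\ge(\tfrac12-\theta)|z|^2,\qquad |\delta-\gamma z|^2\le|\delta|^2-\gamma(1-2\theta-\gamma)|z|^2. \tag{5}$$
This proves safety.

For the second claim, let $Z=\sum|z(s)|^2$ and $\chi_*=\sum\chi(s)$, both summed over $q\le s<q+T$. Since $\delta(s+1)$ differs from $\delta(s)-\gamma z(s)$ by at most $C\chi(s)$, (5) gives
$$|\delta(q+T)|^2\le|\delta(q)|^2-cZ+C\chi_*(|\delta(q)|+\chi_*).$$
Assumption 2.2 gives $\sum_sH(s)\succeq cI$. Moreover, $|H(s)\delta(s)|\le(1+2\theta)|z(s)|$ and $|\delta(s)-\delta(q)|\le C(\sqrt Z+\chi_*)$. Together these yield $|\delta(q)|\le C(\sqrt Z+\chi_*)$, and hence
$$|\delta(q+T)|\le(1-c)|\delta(q)|+C\chi_* .$$
By (5), we also have $|z|\le C|\delta|$ and $|\delta(s+1)|\le|\delta(s)|+C\chi(s)$. Iteration gives (3), and Lemma 2.1 applies. ∎

Inequality (5) treats $e$ as an arbitrary vector allowed by the test. In fact $e$ is an accumulated residual, so the bound might be conservative. The next theorem shows that it is not.

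**Theorem 3.2.** For every $D$, a destabilizing network exists

(a) for both tests, if $\theta+\gamma>1$;

(b) for test (Q), if $2\theta+\gamma>1$.

The network does not depend on $\Phi$, and no outdated copy is ever used.

*Proof.* We give expanding cycles with $\kappa=1$ and no cut control.

(a) Every $\ell\in(0,2)$ equals $\lambda-p$ for some real control. Choose $\ell<2$ with $(\theta+\gamma)\ell>2$, and put
$$K=\lceil\theta/\gamma\rceil,\qquad \ell_0=(\theta/\gamma-K+1)\ell\in(0,\ell].$$
Apply $\ell_0$ once and then $\ell$ for $K$ steps. Before each of these $K$ steps the error is at most $\gamma(\ell_0+(K-1)\ell)=\theta\ell$, so nobody broadcasts. At the end, $y=y'=1-(\theta+\gamma)\ell<-1$, and the error exceeds $\theta\ell_0$. This is an expanding cycle with $\omega=1$.

(b) The case $\theta=0$ is covered by (a). Let $\theta>0$ and $r=1+\gamma/\theta$. Use the controls $(\lambda_0,0),(\lambda_1,p_1),\dots,(\lambda_K,p_K)$. Until a broadcast occurs, $u_k=p_k-\lambda_k$ and $y'=\bar y$. With $Q=1+\gamma\sum_{k=0}^Ku_k$, we require
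$$\gamma|u_0+\dots+u_{k-1}|<\theta|u_k|\ \ (1\le k\le K),\qquad |Q|>1,\qquad |Q-1|>\theta\lambda_0. \tag{6}$$

First take the limiting values $\lambda_0=0$, $\lambda_k=1$ and $p_k=e^{\mathrm itr^k}$. The first condition holds for small $t>0$, because $\gamma\sum_{1\le l<k}r^l<\theta r^k$. Furthermore,
$$|Q|^2=1+\gamma t^2(\gamma\Sigma_1^2-\Sigma_2)+O(t^3),\qquad \Sigma_1=\sum_{k=1}^Kr^k,\quad \Sigma_2=\sum_{k=1}^Kr^{2k}.$$
As $K\to\infty$,
$$\frac{\gamma\Sigma_1^2}{\Sigma_2}\longrightarrow\gamma\,\frac{r+1}{r-1}=2\theta+\gamma>1 .$$
So (6) holds for some large $K$ and small $t$.

Since (6) is an open condition, it holds for nearby controls with $|p_k|<\lambda_k<1$ and $p_0=0$. A further small change of $p_K$ makes $\omega=Q/\bar Q$ a root of unity. This is an expanding cycle with $w=\bar Q$. ∎

## IV. Distributed NE Seeking with Missed Broadcasts

### A. Failure of the Quadratic Test

**Theorem 4.1.** For all $\theta,\gamma>0$, there is a network that is destabilizing for test (Q) with every $\Phi\succ0$ and every $D\in\{1,2,\dots,\infty\}$. Along the divergent solution, an outdated copy is used only during the one sampling period that follows the period in which the broadcast was missed.

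In the construction, tangential residuals keep the players silent while the two classes overshoot each other radially. One step with outdated copies then converts part of that overshoot into an outward shift of both classes.

*Proof.* Take $\kappa=\frac12$ and a small parameter $t>0$. The cycle has five *stages*, each preceded by a *pause*, which is one step with control $(t^2,0)$. Only the pause before stage 4 is cut. Each step within a stage has a control
$$\big(\lambda,\ \lambda e^{t\psi-t^2}\big),\qquad 0<\lambda<1,\quad \operatorname{Re}\psi\in\{0,-1\},$$
with $\lambda$ and $\psi$ independent of $t$. Call $\gamma\lambda$ the *gain* of the step.

We first impose a broadcast pattern: both variables broadcast at every pause after the first, and at no other time. Step 2 shows that the tests produce exactly this pattern.

Under this pattern, the six variables $y,y',P,P',S,S'$ have expansions $1+t(\cdot)+O(t^2)$. Denote their first-order coefficients by $X,X',\hat X,\hat X',\tilde X,\tilde X'$. A pause does not change $X$ or $X'$. A step within a stage adds $\gamma U$ to $X$ and $\gamma U'$ to $X'$, where
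$$U=\lambda(\tilde X'-\hat X+\psi),\qquad U'=\tfrac\lambda2(\tilde X-\hat X'+\bar\psi). \tag{7}$$
Real and imaginary parts evolve independently in (7).

*Step 1: real parts.* Let $\Delta=\operatorname{Re}(X-X')$ and $m=\operatorname{Re}(X+2X')$. A stage with current copies and total gain $G$ maps $(\Delta,m)$ to $((1-\frac32G)\Delta,\,m)$. In addition, each of its steps with gain $g$ and $\operatorname{Re}\psi=-1$ contributes $(-g/2,-2g)$. Any $G>0$ can be obtained by using enough steps. Fix $0<g<\min\{\gamma,\frac12\}$ and choose the stages as follows.

| Stage | Total gain | Steps with $\operatorname{Re}\psi=-1$ | Copies | Final $(\Delta,m)$ |
|---|---|---|---|---|
| 1 | $g$, in one step | that step | current | $(-g/2,\,-2g)$ |
| 2 | $\frac23(1+48/g)$ | none | current | $(24,\,-2g)$ |
| 3 | $2/3$ | none | current | $(0,\,-2g)$ |
| 4 | $g$, in one step | none | outdated | $(-16g,\,6g)$ |
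| 5 | $11/16$ | the last, of gain $g$ | current | $(0,\,4g)$ |

Only the fourth row needs a separate calculation. Stage 3 lowers $\operatorname{Re}X$ by $16$ and raises $\operatorname{Re}X'$ by $8$, which makes them equal. The next broadcasts are missed. Since $D\ge1$, stage 4 uses the copies from the start of stage 3, so
$$\operatorname{Re}(\tilde X'-\hat X)=-8,\qquad \operatorname{Re}(\tilde X-\hat X')=16 .$$
By (7), $\operatorname{Re}X$ falls by $8g$ and $\operatorname{Re}X'$ rises by $8g$, as the table records. The following pause makes all copies current. Whether a refresh precedes its broadcasts is irrelevant, because $p=0$ there.

After stage 5, $\operatorname{Re}X=\operatorname{Re}X'=4g/3>0$.

*Step 2: the broadcast pattern.* Choose $\operatorname{Im}\psi$ in each successive step so large that, just before that step,
$$\min\{\theta,\gamma\}|U|>|X-\hat X|,\qquad \min\{\theta,\gamma\}|U'|>|X'-\hat X'| .$$
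This is possible by (7), and it does not affect Step 1. For small $t$, both tests then hold throughout each stage, with a margin of order $t$.

The same inequalities show that $X\ne\hat X$ and $X'\ne\hat X'$ at the end of every stage. At the following pause, the errors have exact order $t$, while $u,u'=O(t^2)$. Both tests therefore fail there. This includes the pause that starts the next cycle.

*Step 3: closing the cycle.* At the end, both $|y|$ and $|y'|$ equal $1+\frac43gt+O(t^2)$. Choose a root of unity $\omega$ with $y-\omega y'=O(t^2)$. Adding $\varsigma\in\mathbb C$ to the last $p$ changes $y-\omega y'$ by
$$\gamma\big(\varsigma P'-\tfrac12\omega\bar\varsigma P\big).$$
For small $t$, this real-linear function of $\varsigma$ has modulus at least $\gamma|\varsigma|/3$. Hence some $\varsigma=O(t^2)$ gives $y=\omega y'$ exactly.

The last control remains admissible, since $|p|=\lambda(1-t+O(t^2))$. The margins of Step 2 and the inequality $|y'|>1$ persist. We have an expanding cycle, and Lemma 2.2 applies. ∎

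The size of this network depends on $\theta$ and $\gamma$. When outdated copies may be kept longer, a fixed size is enough.

**Theorem 4.2.** Let $N=10$, $\theta,\gamma>0$ and $\Phi\succ0$. There is an eventually periodic sequence of connected graphs satisfying Assumption 2.1 on which, with test (Q) and $x\equiv0$, some solution is unbounded. This holds for $D=\infty$ and for all sufficiently large finite $D$.

*Proof.* See Appendix I. ∎

**Remark 4.1.** A destabilizing network also gives mean-square divergence under random switching. Suppose it has period $K_0$ and growth factor $\rho$. Let a Markov chain on its $K_0$ modes start in the first mode, advance cyclically with probability $1-\epsilon$, and otherwise jump uniformly. Then
$$\mathbb E|\delta(kK_0)|^2\ge c\big((1-\epsilon)^{K_0}\rho^2\big)^k ,$$
which diverges for small $\epsilon>0$.

**Remark 4.2.** In all the examples, $y^i_i\equiv0$. They are therefore solutions of the closed loop (1)–(2) for $f_i=|x_i|^2$, $x(0)=v(0)=0$ and every $k_1$. It is the estimates that diverge, while the actions remain at the NE. These are worst-case results. They do not assert divergence from generic initial data, and they do not exclude a small threshold tailored to one given network.

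### B. The Coordinatewise Test

Fix one coordinate, belonging to block $j$. Write $y_i,\hat y_i,\hat y_{m|i},z_i$ and $\xi$ for that coordinate of $y^i,\hat y^i,\hat y^{m|i},z^i$ and $x$.

**Lemma 4.1.** Consider test (C) with $c_0:=1-\theta-\gamma\ge0$. Suppose that, after the triggering step at instant $q$, the number $M$ is an upper bound for $\xi$, all $y_i$, all $\hat y_i$ and all copies on active links. Put
$$g_i=M-y_i,\qquad \hat g_i=M-\hat y_i,\qquad b_i=\min\{g_i,\hat g_i\},$$
$$\phi_i=\sum_ma_{im}(M-\hat y_{m|i})+a_{ij}(M-\xi).$$
With $^+$ denoting values at instant $q+1$:

(a) $b_i^+\ge c_0b_i\ge0$;

(b) $g_i^+\ge\gamma\phi_i/2$;

(c) if $g_i>2\hat g_i$, then $g_i^+\ge(1+\gamma/2)g_i$.

*Proof.* For some $d_i\in[0,1]$,
$$z_i=\phi_i-d_i\hat g_i,\qquad g_i^+=g_i+\gamma z_i,\qquad |g_i-\hat g_i|\le\theta|z_i| .$$
If $z_i<0$, then
$$g_i^+\ge\hat g_i+(\theta+\gamma)z_i\ge c_0\hat g_i+\gamma\phi_i .$$
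In this case also $|z_i|\le\hat g_i$, so $g_i\le2\hat g_i$.

If $z_i\ge0$, then $g_i^+\ge g_i$ and $\phi_i\le z_i+\hat g_i\le g_i+2z_i\le2g_i^+/\gamma$.

These two cases give (b). They also give (a), because $\hat g_i^+\in\{\hat g_i,g_i^+\}$. Finally, $g_i>2\hat g_i$ excludes the first case, so $z_i\ge\theta z_i\ge g_i-\hat g_i>g_i/2$. This gives (c). ∎

**Theorem 4.3.** Consider test (C).

(a) Let $\theta+\gamma\le1$ and let $x$ be constant. For every $D$, each coordinate of each estimate stays in the smallest interval that contains the true value and all initial estimates of that coordinate.

(b) Let $\theta+\gamma<1$ and $D<\infty$, and let Assumptions 2.2 and 2.3 hold. Then the estimator tracks, and Algorithm 1 converges exponentially to the NE for all sufficiently small $k_1>0$.

*Proof.* Every copy is a present or earlier held value. Part (a) thus follows by induction from Lemma 4.1(a) and its counterpart for lower bounds. For part (b), see Appendix II. ∎

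**Remark 4.3.** The proof does not use symmetry of the weights. Theorem 4.3 therefore holds for digraphs, with strongly connected unions in Assumption 2.2. Also, the convergence bounds in Theorems 3.1 and 4.3 are uniform over graph sequences. For a finite family of connected graphs, they give mean-square convergence under every semi-Markov law whose jumps occur at sampling instants.

*Proof of Theorem 2.1.* Part 1 follows from Theorems 3.1 and 3.2(b). Part 3 follows from Theorems 4.3(a) and 3.2(a). For part 2, Theorem 4.1 excludes $\theta>0$. When $\theta=0$, both tests reduce to $e^i=0$, so part 3 applies. ∎

## V. Example and Comparison with State-of-the-Art

For $0<\gamma\le1$, Theorem 2.1 gives the largest safe value of the parameter $\zeta$ of [1].

| Test | $D=0$ | $1\le D\le\infty$ |
|---|---|---|
| Quadratic, best $\Phi$ | $(1-\gamma)^2/(4d^2)$ | $0$ |
| Coordinatewise | $(1-\gamma)^2/d^2$ | $(1-\gamma)^2/d^2$ |

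As $\gamma\to0$, the first entry becomes the constant $1/(4d^2)$ familiar from [5]. That constant is therefore sharp for the quadratic test under switching, and it is improved by a factor of four by the coordinatewise test.

Unlike the matrix inequalities of [1], [7], [8], these conditions need no list of topologies and no transition rates. Moreover, if $\theta>0$, $2\theta+\gamma<1$ and $\Phi=I$, the estimator on the network of Theorem 4.1 is exponentially stable for $D=0$ and unstable for $D=1$. Stability of the model with current copies thus does not imply stability of its implementation.

As an example, consider the connectivity control game of [1],
$$f_i=|x_i|^2+c_i^{\rm T}x_i+\sin x_{i1}+\sum_j|x_i-x_j|^2 ,$$
which satisfies Assumption 2.3 with $\mu=1$. Let six vehicles switch among unit-weight paths and cycles through all of them, so that $d=3$, and let $k_4h/\varepsilon=0.01$. For small $k_1$, Theorem 3.1 gives convergence for $\zeta\le0.026$, provided that new neighbors are updated immediately. Theorem 4.3 gives convergence for $\zeta\le0.104$ with any finite $D$. The admissible $k_1$ depends on $D$.

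## VI. Conclusion

This paper determined the exact network-independent boundedness regions of an event-triggered action estimator on graphs that switch at sampling instants. The quadratic test admits $2\theta+\gamma\le1$ with current copies, and no positive threshold once an outdated copy may be used for one period. The coordinatewise test admits $\theta+\gamma\le1$ in both settings. In the interior of these regions, the assumptions of Theorems 3.1 and 4.3 give exponential NE seeking. Exact thresholds for a prescribed family of graphs, and the transmission rates of the two tests, are not determined here.

## Appendix I: Proof of Theorem 4.2

Let players 1 and 2 be hubs, and identify $E$ with $\mathbb C$ as in Lemma 2.2. Split the other players into two groups of four. In each group, partition the six edges into three perfect matchings, and give matching $s$ the weight $\alpha_s\ge0$. Join all eight players to both hubs with weight $b>0$. The graph is connected, and Assumption 2.1 holds if $\sum\alpha_s<1/3$ and $b\le1/12$.

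Give the first group the common estimate $y$, the second group $-y$, and the hubs $0$. This symmetry is preserved. All members of the first group have the same held value $P$ and the same three copies $S_1,S_2,S_3$, which we call *slots*. Their dynamics are
$$y\leftarrow y+\gamma u,\qquad u=\sum_s\alpha_s(S_s-P)-3bP .$$
A broadcast sets $P=y$ and stores $y$ in exactly those slots with $\alpha_s>0$.

*Step 1: legs.* Suppose that the slots form a nondegenerate triangle with interior $\Omega$. A *leg* from $P$ to $Q\ne P$ is a list $u_k=\lambda_k(p_k-P)$, $1\le k\le K$, with $p_k\in\Omega$ and $0<\lambda_k<1/3$, such that
$$\gamma|u_1+\dots+u_{k-1}|<\theta|u_k|,\qquad Q=P+\gamma\sum_ku_k . \tag{8}$$

A leg can be executed exactly whenever $y$ is at its starting point and differs from the held value. First apply one *weak step*, in which all $\alpha_s$ are zero. To store the starting point in slot $s$, take $\alpha_s=b$ for that slot instead; $\Omega$ then refers to the new triangle. For small $b$, the weak step forces a broadcast and then moves $y$ by $-3\gamma bP$.

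Next apply $K$ steps, with $u=u_1+3bP$ in the first and $u=u_k$ in the others. The map $\alpha\mapsto\sum\alpha_s(S_s-P)$ sends $\mathbb R^3$ onto $\mathbb C$. These steps therefore need only $O(b)$ changes of the positive weights that represent the $u_k$. By (8), no broadcast occurs for small $b$. The execution ends at $y=Q$, which differs from the held value, so legs can be chained.

Every $Q\in\Omega$ is reachable by a chain of legs from every $P\ne Q$. Indeed, choose $p\in\Omega$ with $Q$ strictly between $P$ and $p$, and take short one-step legs toward $p$. If $P=Q$, pass through another point of $\Omega$.

*Step 2: leaving the triangle.* There is $\beta=\beta(\theta,\gamma)>0$ such that, if a side has length $\ell$, every point at distance less than $\beta\ell$ from its midpoint is reachable.

By approximation, it suffices to prove this for a segment inside $\Omega$. Legs are invariant under similarities, so let the segment be $[-\frac12,\frac12]$. Fix an integer $K\ge12/\gamma$, and let $\lambda=3/(\gamma K)$ and $r>1+2\gamma/\theta$. Given $Q$ with $\operatorname{Im}Q=t\ne0$, put
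$$u_k=\tfrac{\lambda t}{2}(r^k+\mathrm i),\qquad P=Q-\gamma\sum_{k=1}^Ku_k,\qquad p_k=P+u_k/\lambda .$$
Then $\operatorname{Im}P=-t/2$ and every $p_k$ is real. Condition (8) holds because $r^k\le|r^k+\mathrm i|\le2r^k$. Also, $P$ and all $p_k$ lie within $R|t|$ of $Q$, for a constant $R=R(\theta,\gamma)$.

Repeat this construction backward from $P$. The absolute imaginary parts halve each time. If $|Q|<\beta:=1/(2+6R)$, all the points $p_k$ lie on the segment, and the starting points converge to a point of the segment. One starting point thus lies in $\Omega$, so $Q$ is reachable. A real $Q$ with $|Q|<\beta$ already lies in $\Omega$.

*Step 3: turning around a vertex.* There is $\beta'>0$ with the following property. Suppose two slots of a nondegenerate triangle hold $A$ and $B$, the point $X$ is off the line $AB$, and $|X-A|<\beta'|B-A|$. Then $X$ can be stored in the third slot without changing the other two.

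To see this, put $w=(X-A)/(B-A)$ and $k=\lfloor\log_2(1/|w|)\rfloor$, and let $\tau$ be the principal $k$-th root of $w$. Since $\tau\to\frac12$ as $w\to0$, we can choose $\beta'$ so that $|\tau-\frac12|<\beta$. Let
$$X_m=A+\tau^m(B-A),\qquad 0\le m\le k .$$
For $m\ge1$, the point $X_m$ is off the line $AB$. By Step 2, it is reachable when $[A,X_{m-1}]$ is a side of the triangle. Starting from $X_0=B$, store $X_1,\dots,X_k=X$ successively in the third slot.

*Step 4: initialization.* Let $\epsilon_1,\epsilon_2$ be the coordinate vectors that span $E$. Start from $y=A:=\epsilon_1+\epsilon_2$, with all copies correct. Apply one step with $\alpha=0$ and with small weights $b$ and $2b$ to the two hubs. By (2), $y$ moves to
$$B=(1-4\gamma b)\epsilon_1+(1-5\gamma b)\epsilon_2 ,$$
which is linearly independent of $A$ over $\mathbb R$. A weak step with a sufficiently small weight $b'$ stores $B$ and moves $y$ to $(1-3\gamma b')B$. Store this point in a second slot. The remaining slot holds $A$, so the triangle is nondegenerate.

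*Step 5: growth.* Choose $\rho>1$ close to $1$. By Step 3, store $\rho A$ while keeping $A$ and $B$. Then replace $A$ by $\rho B$ while keeping $B$ and $\rho A$. After this *round*, the slots hold $\rho A$, $\rho B$ and $B$. Repeat with $(\rho A,\rho B)$ in place of $(A,B)$.

The equations are homogeneous. Every round after the second can therefore use the weights of the second, up to a permutation of the matchings. For this, choose the weight of its opening weak step small enough to force the broadcast in both the second and the third round. The graph sequence is eventually periodic, and $y=\rho^kB$ after $k$ rounds.

Every slot is rewritten within any two consecutive rounds. For all large $D$, no refresh is ever invoked, and the solution is the same as for $D=\infty$. ∎

## Appendix II: Proof of Theorem 4.3(b)

Fix a coordinate, and set $\hat y_i(s)=\hat y_i(0)$ for $s<0$. A copy used at instant $q$ equals $\hat y_m(s)$ for some $s\in[q-D-1,q]$.

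Let $I(q)$ be the smallest interval containing $\xi(q)$, all $y_i(q)$, and all $\hat y_i(s)$ with $q-D-1\le s\le q$. Let $W(q)$ be its length. Lemma 4.1(a), applied to upper and lower bounds, gives
$$W(q')\le W(q)+2\sum_{q\le s<q'}\chi(s),\qquad q'\ge q. \tag{9}$$
We show that there are $T_*$ and $\epsilon_*>0$, depending only on $N,T,D,a_0,\theta,\gamma$, such that
$$W(q+T_*)\le(1-\epsilon_*)W(q)+4\chi_*,\qquad \chi_*=\sum_{q\le s<q+T_*}\chi(s). \tag{10}$$

Enlarge $I(q)$ by $\chi_*$ on both sides to obtain $[M-R,M]$, where $R=W(q)+2\chi_*$. All estimates, held values and copies in use stay in this interval until $q+T_*$. If $R\le4\chi_*$, then (10) follows at once. Otherwise, after a reflection if necessary, $\xi(q)\le M-R/2$. Hence $M-\xi\ge R/4$ throughout the window.

*One player.* Use the notation of Lemma 4.1, and suppose $\phi_i(s)\ge\epsilon R$. By part (b), $g_i(s+1)\ge\gamma\epsilon R/2$. By part (c), $g_i$ then grows geometrically for as long as $g_i>2\hat g_i$, but it cannot exceed $R$. After a number of steps bounded in terms of $\epsilon$ and $\gamma$, we therefore reach an instant at which
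$$b_i\ge g_i/2\ge\gamma\epsilon R/4. \tag{11}$$
By part (a), this lower bound afterwards loses at most the factor $c_0>0$ per step.

*All players.* We construct $t_k$ and $\epsilon_k>0$, depending only on the listed parameters, such that at least $k$ players satisfy $b_i(q+t_k)\ge\epsilon_kR$.

For $k=1$, some player $i$ is linked to player $j$ within $T$ steps. At that instant $\phi_i\ge a_0R/4$, and (11) applies.

Suppose the claim holds for some $k<N$. Among the $T$ instants starting at $q+t_k+D+1$, there is one at which a further player $i$ is linked to one of these $k$ players. The copy it uses is a held value from instant $q+t_k$ or later. Thus
$$\phi_i\ge a_0c_0^{D+T}\epsilon_kR .$$
Apply (11) to player $i$, and Lemma 4.1(a) to all $k+1$ players. This yields $t_{k+1}$ and $\epsilon_{k+1}$.

Now take $T_*=t_N+D+1$ and $\epsilon_*=\min\{\frac14,\,c_0^{D+1}\epsilon_N\}$. Then $I(q+T_*)\subset[M-R,\,M-\epsilon_*R]$, which proves (10).

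Finally, $|y_i(q)-\xi(q)|\le W(q)$, $|z_i(q)|\le W(q)$ and $W(0)\le2|\delta(0)|$. Iterating (10), using (9) for intermediate instants, and summing over coordinates gives (3). Lemma 2.1 completes the proof. ∎
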